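# Long cycles and the complexity of opinion reversal in anonymous influence with inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the anonymous influence model of Grabisch, Poindron and Rusinowska, every absorbing class of a society of conformists and anti-conformists has period at most 3. We keep anonymity and synchronous updating, but allow individual thresholds and inertia, that is, a bias towards one's own current opinion. With $n$ agents, of whom $n^a$ are anti-conformist and $2\le n^a\le n/4$, the largest possible period then lies between $\frac n8\,2^{n^a/4}$ and $n\,2^{6n^a}$. Inertia alone gives periods at most 4, and individual thresholds alone at most $n+1$. For deterministic agents with a fixed number $w$ of inertia values, the longest possible cycle has length of order exactly $n^w$. For random rules, deciding whether the society can pass from one polarized state to the opposite one is PSPACE-complete. It becomes polynomial if any one of individual thresholds, inertia and randomness is removed.

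## 1 Introduction

This paper asks how much of the theory of anonymous influence with anti-conformists survives when agents are reluctant to change their mind.

Förster et al. (2013) studied conformist agents who react only to the number of 'yes' opinions, and found no periodic behavior. Grabisch, Poindron and Rusinowska (2019), hereafter GPR, added anti-conformists. Assuming that agents of the same kind share their thresholds, they list twenty absorbing classes and show that no period exceeds 3 (their Theorem 1 and Lemma 2). They also describe how a few anti-conformists can reverse the opinion of the conformists.

Anonymity is taken there in a strong sense, since an agent does not single out even his own opinion. Yet a reader of anonymous comments knows what he thought yesterday, and may find switching costly. We allow for this. Each agent still knows nothing about the others except how many of them say 'yes'.

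We address three questions. *Can a short list of absorbing classes be obtained for such societies? How many anti-conformists are needed for complicated behavior? Can opinion reversal still be predicted?*

The first answer is negative as soon as thresholds differ across agents. The table gives the largest period for $n$ agents, of whom $n^a$ are anti-conformist.

| | Common thresholds | Individual thresholds |
|---|---|---|
| No inertia | at most 3 (GPR) | at most $n+1$ |
| Inertia | at most 4 | between $\frac n8 2^{n^a/4}$ and $n2^{6n^a}$, for $2\le n^a\le n/4$ |

The last entry is our main result (Theorem 1), and it also answers the second question. One anti-conformist cannot produce a period above 2. Two can make all conformists reverse their opinion forever. In the range of the table, periods are polynomially bounded in $n$ if and only if $n^a=O(\log n)$. Theorem 2 describes the passage from linear to exponential periods for deterministic agents: each additional value of the inertia raises the exponent of $n$ by one.

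The third answer is also negative, unless P = PSPACE. Theorem 3 shows that with random rules the reversal question is PSPACE-complete, even for a vanishing proportion of anti-conformists.

Section 2 presents the model and Section 3 the results. Section 4 discusses earlier work and Section 5 concludes. The three theorems are proved in the appendix.

## 2 The model

### 2.1 Description of the model

A society $N$ of $n$ agents is partitioned into a set $N^c$ of $n^c$ conformists and a set $N^a$ of $n^a$ anti-conformists. Its *state* is the set $S$ of agents saying 'yes', and $s=|S|$. As in GPR, an aggregation rule is a map $p:\{0,\dots,n\}\to[0,1]$. It is *conformist* if it is nondecreasing with $p(0)=0$ and $p(n)=1$. It is *anti-conformist* if it is nonincreasing with $p(0)=1$ and $p(n)=0$.

Agent $i$ has two rules $p_i^0\le p_i^1$, both of his own kind. In state $S$, he says 'yes' at the next step with probability $p_i^1(s)$ if $i\in S$, and $p_i^0(s)$ otherwise. Agents update simultaneously and independently. An *absorbing class* is a closed communicating class of this Markov chain. Its *period* is the greatest common divisor of the lengths of its cycles of possible transitions.

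Agent $i$ has *no inertia* if $p_i^0=p_i^1$. The society has *common thresholds* if, for each $x\in\{0,1\}$, the rules $p_i^x$ of agents of the same kind equal 0 at the same points and equal 1 at the same points. The pure case of GPR is exactly the case of common thresholds and no inertia.

A *threshold agent* is one whose rules take only the values 0 and 1. He is described by integer *thresholds* $[\alpha_i,\beta_i]$ with $0\le\alpha_i<\beta_i\le n$:

| | $s\le\alpha_i$ | $\alpha_i<s<\beta_i$ | $s\ge\beta_i$ |
|---|---|---|---|
| Conformist | 'no' | keeps his opinion | 'yes' |
| Anti-conformist | 'yes' | keeps his opinion | 'no' |

His *inertia* is $\beta_i-\alpha_i-1$. This is the behavior of a myopic best responder who pays a cost for switching. A *threshold society* consists of threshold agents. Its absorbing classes are cycles, and an absorbing state is a cycle of length 1.

### 2.2 Basic properties of the transitions

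**Lemma 1 (rounding).** *Replace every rule $p$ by the indicator function of $\{p>0\}$. The period of each absorbing class of the original society divides the length of some cycle of the resulting threshold society.*

*Proof.* Rounding preserves the kind of a rule and the inequality $p_i^0\le p_i^1$. Every transition of the rounded society has positive probability in the original one. Hence every absorbing class is closed under the rounded dynamics and contains one of its cycles. ∎

Consider a trajectory $(S_t)$ of a threshold society, and let $s_t=|S_t|$. Call an agent *high* at time $t$ if he is a conformist in $S_{t+1}$ or an anti-conformist outside $S_{t+1}$, and *low* otherwise. The set $H_t$ of high agents determines $S_{t+1}$, and

$$H_t=\bigl(H_{t-1}\cup\{i:\beta_i\le s_t\}\bigr)\setminus\{i:\alpha_i\ge s_t\},\tag{1}$$

$$s_{t+1}=n^a+|H_t\cap N^c|-|H_t\cap N^a|.\tag{2}$$

The following facts are immediate.

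- **(F1)** Let $u<v$. Each $i\in H_v\setminus H_u$ satisfies $s_u<\beta_i\le\max_{u<t\le v}s_t$. Each $i\in H_u\setminus H_v$ satisfies $\min_{u<t\le v}s_t\le\alpha_i<s_u$. In particular, nobody becomes low when $s$ rises, and nobody becomes high when $s$ falls.
- **(F2)** If $s_t=s_{t-1}$, then $S_t$ is an absorbing state.
- **(F3)** Exchanging 'yes' and 'no' gives a threshold society with the same kinds of agents and thresholds $[n-\beta_i,n-\alpha_i]$.

## 3 Convergence of the model

We first relax the assumptions of GPR one at a time, and then together.

### 3.1 Cases with no inertia or with common thresholds

**Proposition 1.** *Without inertia, every period is at most $n+1$. With common thresholds, every period is at most 4, and period 4 is possible whenever $1\le n^c<n^a$.*

*Proof.* Rounding preserves both assumptions, so we may consider a cycle of a threshold society. Without inertia, $S_{t+1}$ depends only on $s_t$, which gives the first bound.

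With common thresholds, agents of one kind share the pair $[\alpha,\beta]$. If $\alpha<s_t<\beta$ along the whole cycle, none of them ever switches. Otherwise they are unanimous at some time, and hence at all times. Each kind therefore has at most two configurations.

Finally, give the conformists thresholds $[n^c,n^c+1]$ and the anti-conformists thresholds $[0,n]$. This yields $\emptyset\to N^a\to N\to N^c\to\emptyset$. ∎

This cycle of length 4 is the one that GPR exclude in the proof of their Lemma 2.

### 3.2 The general case

Let $L(n^c,n^a)$ be the largest period of an absorbing class, over all choices of rules, random or not.

**Theorem 1.**

1. *We always have $L(n^c,n^a)\le n\,2^{6n^a}$. Moreover, $L(n^c,0)=1$ and $L(n^c,1)\le2$.*
2. *For every $n^c\ge1$, some society with two anti-conformists has a cycle of length $2n^c$ that passes through both $N^a$ and $N^c$.*
3. *If $q\ge0$ and $d\ge1$ are integers with $n^a\ge4q+3$ and $n^c\ge8q+2d$, then $L(n^c,n^a)\ge3d\,2^q$.*

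*Consequently, for $2\le n^a\le n/4$,*

$$\frac n8\,2^{n^a/4}\ \le\ L(n^c,n^a)\ \le\ n\,2^{6n^a}.\tag{3}$$

The proof is in Appendix A. We make three comments.

(i) By part 3, periods can be exponential in $n$ whenever each kind makes up a fixed positive share of the society.

(ii) The long cycle is a succession of waves. In each wave, at least $2d$ conformists move from 'no' to 'yes' and back. The exact heights of the waves follow the carries of a binary counter with $q$ digits, so the pattern repeats only after $2^q$ waves.

(iii) The upper bound does not follow from counting the $2^{n^a}$ configurations of the anti-conformists, because each conformist also stores one bit. We show that the number of 'yes'-agents can turn downwards at no more than $3n^a$ different values, whatever $n$ is. This makes most of the conformists' memory unusable.

### 3.3 The case of few inertia values

One may expect switching costs to take only a few values in a population. The exponent of the longest cycle can then be found exactly.

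**Theorem 2.** *In a threshold society whose agents have at most $w$ distinct values of inertia, every cycle has length at most $(1+n/w)^w$. Conversely, for each $w\ge1$ there is $c_w>0$ such that, for all large $n$, some such society with $n$ agents has a cycle of length at least $c_wn^w$.*

The proof is in Appendix B. Zero counts as a value, and the number of anti-conformists is unrestricted. In particular, an inertia shared by all agents keeps the bound $n+1$, whereas two values already allow quadratic cycles.

### 3.4 Opinion reversal

In the polarized state $N^a$ all conformists say 'no', and in $N^c$ they all say 'yes'. The *reversal problem* asks whether a given society, started from $N^a$, reaches $N^c$ with positive probability. The rules are given as tables of rational numbers.

**Theorem 3.**

1. *The reversal problem is PSPACE-complete. So is deciding whether $N^a$ belongs to an absorbing class. For every fixed $\varepsilon>0$, both problems remain hard when all of the following hold:*
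   - *the rules take values in $\{0,\frac12,1\}$;*
   - *$n^a\le n^\varepsilon$, and the anti-conformists are threshold agents without inertia;*
   - *$N^c$ is an absorbing state, reached from $N^a$ with probability 0 or 1.*
2. *The reversal problem is solvable in polynomial time for societies without inertia, for societies with common thresholds, and for threshold societies.*

The proof is in Appendix C. GPR recognize their absorbing classes by comparing a few parameters. Unless P = PSPACE, no conditions checkable in polynomial time can do this in the present model. Long cycles alone do not explain the difficulty, since threshold societies have them and their reversal problem is polynomial.

## 4 Related literature

Apart from GPR, the closest work is that of Grabisch and Li (2020). They introduce anti-conformists with heterogeneous thresholds into the model of Granovetter (1978) and study the resulting cycles. Their model on the complete network has no inertia, so its cycles have length at most $n+1$. The chain of conformists with consecutive thresholds that carries our waves is Granovetter's cascade.

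A threshold society is a linear threshold network. If only one kind of agent is present, the weights are symmetric, and periods are at most 2 by Goles and Olivos (1980). Haslegrave and Cannings (2017) show that on an undirected graph, a single agent with an anti-threshold rule creates only a few further periods. General asymmetric threshold networks can simulate circuits and have very long cycles (see Goles and Martínez, 1990). Those simulations rely on choosing who listens to whom, which anonymity forbids.

Equation (1) describes a family of relays in the Preisach model of hysteresis. The description of their state by the surviving extrema of the input, used in Appendices A and C, is the classical wiping-out property (Mayergoyz, 1991). The pointers of Appendix B are play operators (Krasnosel'skii and Pokrovskii, 1989). Frydrych (2026) uses the list of extrema as a pushdown store in a neural architecture. Keim and Paulsen (2021) find multiperiodic responses of interacting relays under an external periodic drive. Our relays have no external input, and receive only their own unweighted count.

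In Appendix C, simulation errors move a certain quantity in one direction only, so that one final test detects them all. This idea is familiar from lossy counter machines (see Schnoebelen, 2010).

## 5 Concluding remarks

Anonymity of the other agents is not enough to make the long run simple. Once inertia and individual thresholds are both allowed, the largest period in a mainly conformist society is linear in its size and exponential in the number of anti-conformists.

Our examples are worst cases, with tuned thresholds and synchronous updating, and they say nothing about typical societies. We have not determined the best constant in the exponent of (3), which lies between $1/4$ and $6$. The order of $L$ for a few conformists among many anti-conformists also remains open.

## A Proof of Theorem 1

For part 1, Lemma 1 lets us consider a cycle of length at least 2 in a threshold society. Extend it periodically to all $t\in\mathbb Z$. By (F2), consecutive values of $s_t$ differ. A time $t$ is a *peak* if $s_{t-1}<s_t>s_{t+1}$, and $s_t$ is then a *peak level*. Troughs and trough levels are defined symmetrically.

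### A.1 Peak levels

For an interval of integers $I=(x,M]$, let $\nu^a(I)$ be the number of anti-conformists with $\beta_i\in I$. Let $\nu^c(I)$ be the number of conformists with $x\le\alpha_i<\beta_i\le M$.

**Lemma 2.** *For each peak level $M$ there are nonempty intervals $I\subseteq J$, both with right endpoint $M$, such that*

$$\nu^c(J)<\nu^a(J)\qquad\text{and}\qquad |I|\le\nu^a(I)+\nu^c(I).$$

*Proof.* Let $t$ be a peak with $s_t=M$. Put $x=s_{t-1}$ and $J=(x,M]$. At time $t$ nobody becomes low. Those who become high have $\beta_i\in J$, and they include everybody with $x\le\alpha_i<\beta_i\le M$. By (2),

$$0>s_{t+1}-s_t\ge\nu^c(J)-\nu^a(J).$$

Let $v\ge t$ be the first time with $s_{v+1}\le x$ or $s_{v+1}\ge M$. It exists by periodicity, and $x<s_u<M$ for $t<u\le v$.

*Case 1: $s_{v+1}\le x$.* By (F1), $H_{t-1}\subseteq H_v$, and the agents of $H_v\setminus H_{t-1}$ have $\beta_i\in J$. Thus $x\ge s_{v+1}\ge M-\nu^a(J)$ by (2). Take $I=J$.

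*Case 2: $s_{v+1}\ge M$.* Then $v>t$. Let $m=\min_{t<u\le v}s_u$ and $I=(m,M]$, so that $x<m<M$. For $t\le u\le v$, (F1) gives $H_u\subseteq H_t$, and each $i\in H_t\setminus H_u$ has $\alpha_i\ge m>x$. Such an agent was low at time $t-1$ and high at time $t$, so $\beta_i\le M$.

The sets $H_t,\dots,H_v$ therefore differ only in agents with $m\le\alpha_i<\beta_i\le M$. By (2), any two of $s_{t+1},\dots,s_{v+1}$ differ by at most $\nu^a(I)+\nu^c(I)$. One of them equals $m$, and the last is at least $M$. ∎

**Lemma 3.** *There are at most $3n^a$ peak levels and at most $3n^a$ trough levels.*

*Proof.* By (F3) it suffices to treat peaks. Apply Lemma 2 to the highest peak level to get $I_1\subseteq J_1$. Apply it to the highest peak level below $I_1$ to get $I_2\subseteq J_2$, and so on. The $I_r$ are disjoint and cover all peak levels. The number of these levels is thus at most

$$\sum_r|I_r|\le n^a+\sum_r\nu^c(I_r).$$

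Split $I_1,I_2,\dots$ into consecutive blocks. A block starts with the first unused interval $I_r$, its *leader*, and contains all later intervals that lie inside $J_r$. The sum of $\nu^c$ over this block is at most $\nu^c(J_r)\le\nu^a(J_r)$.

Let $I_{r'}$ be the leader following $I_r$. It is not contained in $J_r$, so it contains an integer below $J_r$. For every later leader $I_{r''}$, the interval $J_{r''}$ lies below $I_{r'}$, and is therefore disjoint from $J_r$. Hence each integer belongs to $J_r$ for at most two leaders $I_r$. This gives $\sum_r\nu^c(I_r)\le2n^a$. ∎

### A.2 The upper bound

Fix a peak $t$. Let $t_0\le t$ be the last time at which $s$ attains its maximum over the cycle. While $t_j<t$, let $t_{j+1}$ be the last time at which $s$ attains its minimum over $[t_j,t]$ if $j$ is even, and its maximum over $[t_j,t]$ if $j$ is odd.

These times increase strictly until they reach $t$. They do so at an even index, because $s_{t-1}<s_t$. Times of even index are peaks, times of odd index are troughs, and

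$$s_{t_0}>s_{t_2}>\cdots,\qquad s_{t_1}<s_{t_3}<\cdots.$$

The set $H_{t_0}$ does not depend on $t$. Indeed, it contains all agents with $\beta_i\le s_{t_0}$. The other agents never become high, so their status is constant on the cycle. Next, (1) and (F1) give

$$H_{t_j}=\begin{cases}H_{t_{j-1}}\setminus\{i:\alpha_i\ge s_{t_j}\}&\text{for odd }j,\\ H_{t_{j-1}}\cup\{i:\beta_i\le s_{t_j}\}&\text{for even }j\ge2.\end{cases}$$

So $H_t$ is determined by a set of peak levels other than the highest one, together with a set of trough levels. By Lemma 3, one turn of the cycle contains at most $2^{6n^a-1}$ peaks. Between consecutive peaks, $s$ decreases strictly and then increases strictly, which takes at most $2n$ steps. The length of the cycle is therefore at most $n2^{6n^a}$.

If $n^a=0$, Lemma 2 excludes peaks, so only absorbing states exist. If $n^a=1$ and $t$ is a peak, then (2) forces $H_t\setminus H_{t-1}$ to consist of the anti-conformist alone. Thus $s_{t+1}=s_t-1\ge s_{t-1}$, and (F1) gives $H_{t-1}\subseteq H_{t+1}\subseteq H_t$. Since $H_{t+1}\ne H_t$, we get $H_{t+1}=H_{t-1}$, and the length is 2. Part 1 is proved.

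### A.3 The lower bounds

For part 2, give the conformists thresholds $[j,j+1]$, $j=1,\dots,n^c$, and give both anti-conformists thresholds $[1,n^c+1]$. For $1\le s_t\le n^c+1$, we have $s_{t+1}=s_t+1$ when the anti-conformists are low, and $s_{t+1}=s_t-1$ when they are high. So $s$ climbs from 1 to $n^c+1$ and comes back. The state following $s=1$ is $N^a$, and the state following $s=n^c+1$ is $N^c$.

For part 3, we express thresholds in terms of the *position* $z=s-(6q+1)$. Put $a_j=-2j$ and $b_j=2d+2j$ for $0\le j\le q$. We use the following agents.

| Group | Members | Thresholds |
|---|---|---|
| Carriers | one conformist for each $a_q<z\le b_q$ | $[z-1,z]$ |
| $B_j$, $0\le j<q$ | three anti-conformists | $[a_j,b_j+1]$ |
| $B'_j$, $0\le j<q$ | three conformists | $[a_j,b_j+2]$ |
| $D_j$, $0\le j<q$ | one anti-conformist | $[a_{j+1},b_j]$ |
| | and one conformist | $[a_{j+1},b_j+1]$ |
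| $B_q$ | three anti-conformists | $[a_q,b_q]$ |

This takes $4q+3$ anti-conformists and $8q+2d$ conformists. Any remaining agents start at 'no' and have thresholds $[0,n]$ in terms of $s$. Positions in $[a_q,b_q]$ satisfy $0<s<n$, so these agents will never switch, and we disregard them.

Let $W_t$ be the number of high conformists minus the number of high anti-conformists, carriers excluded. For $z_t\in[a_q,b_q]$, exactly $z_t+2q$ carriers say 'yes' next, as do $4q+3+W_t$ other agents. Hence

$$z_{t+1}=z_t+2+W_t.\tag{4}$$

For $0\le k<2^q$, say that the society *displays $k$* if the position is an even number in $[a_q,0]$ and the high non-carriers are exactly the pairs $D_j$ such that binary digit $j$ of $k$ is 1. At position $a_q$ it displays 0.

Suppose it displays $k$. Let $j$ be the index of the lowest zero digit of $k$, with $j=q$ if there is none. We follow one wave using (4) and (F1), ignoring groups of index $-1$.

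*Ascent.* At first $W=0$, so the position rises through even numbers. No non-carrier switches before $b_0$. At $b_\ell$ with $\ell\le j$, the groups $B_{\ell-1}$ and $B'_{\ell-1}$ become high together, and their contributions cancel. The pairs $D_0,\dots,D_{j-1}$ are already high. So $W$ remains 0 until the position reaches $b_j$.

*Turn.* If $j<q$, the anti-conformist of $D_j$ becomes high at $b_j$. Then $W=-1$, and the next position is $b_j+1$. There the conformist of $D_j$ and the group $B_j$ become high, but $B'_j$ does not, so $W=-3$. If $j=q$, the group $B_q$ becomes high at $b_q$, and again $W=-3$.

*Descent.* The position now falls by one at each step. At $a_\ell$ with $\ell<j$, the groups $B_\ell$, $B'_\ell$ and $D_{\ell-1}$ become low, which leaves $W$ unchanged. At $a_j$, the groups $B_j$ and $D_{j-1}$ become low, and $W$ returns to 0.

Digits below $j$ have been cleared, digit $j$ has been set if $j<q$, and higher digits are untouched. The society thus displays $k+1$ modulo $2^q$. The wave stayed in $[a_q,b_q]$, and it took at least $d$ steps up and $2d$ steps down. Starting from position $a_q$, the first return to $a_q$ occurs after $2^q$ waves, and all agents of the table are then low again. This proves part 3.

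The lower bound in (3) follows from part 2 when $n^a=2$. For $3\le n^a\le n/4$, take $q=\lfloor(n^a-3)/4\rfloor$ and $d=\lfloor n^c/2\rfloor-4q$. Then $d\ge n/8$ and $3\cdot2^q\ge3\cdot2^{(n^a-6)/4}\ge2^{n^a/4}$. ∎

## B Proof of Theorem 2

### B.1 The upper bound

On a cycle, discard the agents who never switch. Let $i,j$ be remaining agents with equal inertia and $\alpha_i\le\alpha_j$, so that $\beta_i\le\beta_j$. The implication "if $j$ is high, then $i$ is high" holds when $j$ becomes high, and it is preserved by (1). It therefore holds along the whole cycle.

Consequently, a group of $k$ agents with equal inertia has at most $k+1$ configurations. The inequality between arithmetic and geometric means gives the bound $(1+n/w)^w$.

### B.2 Scales and controllers

The following devices are also used in Appendix C. Let $g$ map an interval of integers $[v_0,v_1]$ to the nonnegative integers, and suppose that it takes the value 0. The *scale* of $g$ is a group of threshold agents containing $|g(v)-g(v-1)|$ agents of *rank* $v$ for each $v_0<v\le v_1$. They are conformists if $g(v)>g(v-1)$, and anti-conformists otherwise.

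Let $\kappa_g$ be the number of anti-conformists of the scale minus $g(v_0)$. If its high agents are those of rank at most $v$, then by telescoping,

$$\text{exactly }\kappa_g+g(v)\text{ agents of the scale say 'yes' next.}\tag{5}$$

Taking $g(v)=0$ shows that $\kappa_g\ge0$. Taking $v=v_1$ shows that the scale has at least $\kappa_g$ conformists.

From now on the position is $z=s-\kappa$, where $\kappa$ is the sum of the $\kappa_g$ over all scales of the society. For a function $G$ on $[0,R]$ as above, the *controller* of $G$ consists of:

- the scale of $G$, in which agents of rank $z$ have thresholds $[z-1,z]$;
- at least $R+1$ *spectators*, who are conformists with thresholds $[R,R+1]$.

None of these agents has inertia. Since $\kappa\ge0$ and $\kappa+R+1\le n^c$, all positions in $[0,R+1]$ are admissible as thresholds.

### B.3 The lower bound

Put $m=w-1$, fix an integer $\rho\ge2$, and let

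$$X=3^m\rho,\qquad r_j=X/3^j,\qquad h_j=X-r_j\qquad(1\le j\le m).$$

*A machine.* A head $x$ moves by unit steps in $[-X,X]$ and drags $m$ pointers. After each move, pointer $\pi_j$ is replaced by the nearest point of $[x-h_j,x+h_j]$. It therefore stays in $[-r_j,r_j]$ once it is there. The head repeatedly makes trips from 0 and back.

- If all pointers are 0, it walks to $X$, which sets $\pi_j=r_j\ge\rho$ for all $j$.
- Otherwise, let $j$ be the least index with $\pi_j\ne0$. The head walks in the direction opposite to the sign of $\pi_j$ until $\pi_j$ moves, necessarily by one unit towards 0.

Consider a trip of the second type with $\pi_j<0$, the other case being symmetric. The head turns at a point $x$ with $X-2r_j<x\le X-r_j$, so $\rho\le x<X$. For $i>j$ we have $x-h_i\le r_i-r_j<-r_i$, so $\pi_i$ does not move. For $i<j$, pointer $\pi_i$ is dragged to $x-h_i\ge r_i-2r_j\ge\rho$. Walking back to 0 moves no pointer, since $r_i\le h_i$.

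Trips of the second type decrease $(|\pi_m|,\dots,|\pi_1|)$ lexicographically, so the head returns to $X$ infinitely often. If $|\pi_1|,\dots,|\pi_j|\ge\rho$, then clearing these $j$ pointers takes at least $(\rho+1)^j-1$ trips. This follows by induction, because $\pi_j$ moves at least $\rho$ times and the first $j-1$ pointers must be cleared at least $\rho+1$ times. Every trip takes at least $\rho$ moves. Successive arrivals at $X$ are therefore at least $\rho^{m+1}=\rho^w$ moves apart.

*Its simulation.* Of the pointers, the machine needs to read only signs and parities. These are encoded by

$$\omega=\sum_{j=1}^m6^{j-1}g(\pi_j)<6^m,\qquad g(v)=(v\bmod2)+2(1+\operatorname{sign}v).$$

Let the machine pause for one step after each move. Its internal state $e\in\{0,\dots,E-1\}$ records the type of the trip, the index $j$, the initial parity of $\pi_j$, the direction, whether it is returning, and whether it is pausing. So $E$ depends only on $w$. With $B=6^mE$, encode $(x,e,\omega)$ by the position

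$$z=B(x+X)+6^me+\omega\in[0,R],\qquad R=B(2X+1)-1.$$

Define $G(z)=B(x'+X)+6^me'$, where $x'$ and $e'$ are the next head position and internal state. Where the program prescribes nothing, and at the unvisited point $x=-X$, put $x'=x$ and $e'=0$. Then $G(0)=0$ and $|G(z)-z|\le2B$.

The society consists of the controller of $G$ and, for each $j$, the scale of $6^{j-1}g$ on $[-r_j,r_j]$. In scale $j$, agents of rank $v$ have thresholds

$$[\,B(v-h_j+X)-1,\ B(v+h_j+X)\,]\subseteq[0,R].$$

They become high when $x-h_j\ge v$ and low when $x+h_j<v$. Thus they are high exactly when $\pi_j\ge v$. Their inertia is $2Bh_j$, so there are $w$ values in all.

Start from a position that encodes an arrival at $x=X$, which initializes all pointers. By (5), $z_{t+1}=G(z_t)+\omega$, where $\omega$ describes the pointers after they have reacted to the head position at time $t$. The pause absorbs this delay, so the society simulates the machine. It therefore enters a cycle of length at least $\rho^w$.

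The increments of $G$ are at most $4B+1$ in absolute value. Hence the construction needs at most $C_w\rho$ agents, where $C_w$ depends only on $w$. Take $\rho=\lfloor n/C_w\rfloor$ and add spectators to reach $n$ agents. ∎

## C Proof of Theorem 3

### C.1 PSPACE-completeness

Whether a transition is possible can be tested in polynomial time. Reachability between states is therefore in nondeterministic polynomial space, which equals PSPACE (Savitch, 1970). A state belongs to an absorbing class if and only if every state reachable from it leads back to it. So both problems are in PSPACE.

For hardness, consider a machine with bits numbered $1,\dots,m$, all initially 0, and a set of states containing an initial state $q_0$ and an accepting state $q_*$. In a state $q\ne q_*$, it flips bit $i(q)$ and moves to state $\delta(q,b)$, where $b$ is the new value of that bit. We assume that all bits are 0 when it accepts.

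Acceptance is PSPACE-hard for such machines. Indeed, a Turing machine with a polynomially bounded binary tape is simulated by storing its head position in the state. One flip reads a cell, and a second flip, if needed, writes the required value. The tape is erased before accepting, and rejection is replaced by an endless loop.

*Modes.* The society consists of a controller and $m$ conformist *memory agents*, numbered $1,\dots,m$. Let $Y$ be the number of memory agents saying 'yes', and let $\Phi$ be the sum of their indices. With $q\ne q_*$, $0\le\varphi\le m^2$, $0\le y\le m$ and $\sigma=\pm1$, number the following *modes* from 0 upwards, in this order:

1. the reset mode;
2. the trial modes $(q,\varphi,-1)$, by increasing $i(q)$;
3. the check modes $(q,\varphi,\sigma,y)$ and the final modes $(q_*,\varphi,+1)$;
4. the trial modes $(q,\varphi,+1)$, by increasing $i(q)$.

The position $(m+1)k+Y$ encodes mode number $k$ together with $Y$. Let $R$ be the largest such position.

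*Memory agents.* Agent $j$ keeps his opinion, except in four cases.

- In the reset mode and at negative positions, he says 'no'.
- In a trial mode with $\sigma=-1$ and $i(q)\le j$, he switches from 'yes' to 'no' with probability $1/2$.
- In a trial mode with $\sigma=+1$ and $i(q)\ge j$, he switches from 'no' to 'yes' with probability $1/2$.
- At positions above $R$, he says 'yes'.

The order of the modes makes $p_j^0\le p_j^1$ conformist rules.

*Controller.* Let $G(z)$ be $m+1$ times the number of the next mode, which is chosen as follows.

- The reset mode leads to $(q_0,0,+1)$.
- A trial mode $(q,\varphi,\sigma)$ leads to $(q,\varphi,\sigma,Y)$.
- A check mode $(q,\varphi,\sigma,y)$ with $Y=y+\sigma$ and $0\le\varphi+\sigma i(q)\le m^2$ *executes a step*. It leads to $\bigl(\delta(q,\tfrac{1+\sigma}2),\ \varphi+\sigma i(q),\ +1\bigr)$.
- A check mode $(q,\varphi,+1,y)$ with $Y=y$ leads to $(q,\varphi,-1)$.
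- In the final mode $(q_*,0,+1)$, we put $G(z)=R+1$ instead.
- All other cases lead to the reset mode.

By (5), $z_{t+1}=G(z_t)+Y_{t+1}$ for $0\le z_t\le R$, so the society follows these instructions. Since $G$ is constant on the reset mode, the state following a reset is exactly $N^a$. Its position encodes $(q_0,0,+1)$ with $Y=0$.

Every position above $R$ leads to $N^c$. No other position does, because of the spectators. Since $n^c-\kappa>R$, the state $N^c$ is absorbing.

*Correctness.* Before an executed step with $\sigma=+1$, exactly one memory agent $j$ has switched to 'yes', and $j\le i(q)$. Before one with $\sigma=-1$, exactly one has switched to 'no', and $j\ge i(q)$. In both cases the step increases $\varphi-\Phi$ by $|j-i(q)|$.

The quantity $\varphi-\Phi$ is 0 after a reset, and it is at most 0 in mode $(q_*,0,+1)$. If that mode is reached, every step since the last visit to $N^a$ has therefore flipped the correct bit, and the machine accepts. Conversely, if the machine accepts, the society follows its run with positive probability and reaches $N^c$.

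In any trial mode, there is a positive probability that no memory agent switches. So every state reachable from $N^a$ can lead to $N^a$ or to $N^c$. If the machine accepts, $N^c$ is thus reached with probability 1, and $N^a$ is transient. Otherwise $N^c$ is never reached, and $N^a$ belongs to an absorbing class.

The construction takes polynomial time, and polynomially many extra spectators ensure $n^a\le n^\varepsilon$. As PSPACE is closed under complement, part 1 follows.

### C.2 The polynomial cases

Without inertia, the possible successors of $S$ depend only on $s$. With common thresholds, the possible transitions are invariant under permutations within each kind, so it suffices to follow $(|S\cap N^c|,|S\cap N^a|)$. In both cases the problem is reachability in an easily computed graph of polynomial size.

For a threshold society, we maintain a stack of values of $s$ with two properties. Applying (1) to its entries from bottom to top produces $H_t$, and each entry from the third on lies weakly between the two below it. The initial stack is $(n,0)$. It makes all agents low, which corresponds to the state $N^a$.

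Let $e',e$ be the two top entries, with $e$ on top. The agents whose status is changed by $e$ are exactly those with both thresholds between $e'$ and $e$. This is clear for $(n,0)$. Otherwise, let $e''$ be the entry below $e'$, and suppose by symmetry that $e'\le e\le e''$. After $e''$ and $e'$, agents with $\alpha_i\ge e'$ are low, and all other agents with $\beta_i\le e''$ are high. The claim follows.

A new value $s$ outside the interval between $e'$ and $e$ fixes the status of all these agents, so $e$ can be deleted without changing the result. We therefore pop entries until $s$ lies between the two top ones, and then push $s$.

With each entry, store the numbers of high conformists and high anti-conformists at that point. By the claim, these are computed from the entry below it. They give the next value of $s$ by (2), and they show whether $N^c$ has been reached.

The society is thus simulated by a pushdown system with polynomially many control states and stack symbols. Whether such a system reaches a given control state from a given configuration is decidable in polynomial time (Bouajjani et al., 1997). ∎
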